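# The Price of Getting Stranded: Sharp Minimax Regret for Edge-Markovian Flickering Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a flickering multi-armed bandit, a learner moves among $n$ arms along the edges of an evolving graph. We study the edge-Markovian model, where edges appear with probability $\alpha$ and disappear with probability $\beta$. The existing guarantee for this model assumes logarithmic mean degree and the stickiness condition $\beta=O(1/n)$. For horizons $T\ge n^{1+\eta}$, we show that stickiness plays no role at that density: the minimax regret is $\Theta(\sqrt{nT})$. When the mean degree is bounded below one, the minimax regret is
$$\Theta\big(\min\{T,\ \sqrt{nT}+\Lambda/\alpha\}\big),\qquad \Lambda=\log\big(2+\min\{n,\ \alpha T,\ n\beta\log(2+\alpha T)\}\big).$$
As the mean degree tends to zero and $\Lambda$ grows, the leading constant of $\Lambda/\alpha$ is exactly one. The lower bound holds for learners that see the whole graph, and the matching algorithm sees only its neighborhood.

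**Keywords:** Online Learning; Multi-Armed Bandits; Dynamic Random Graphs.

## 1. Introduction

A relay vehicle in a damaged city has found a site with good coverage. A side street opens, leading to a site that it has never tested. Testing takes several measurements. If the street closes in the meantime, the vehicle is left at a poor site until another way back appears. If it never takes this risk, it may miss the best site. How much must it lose, and how does the loss depend on how long streets stay open?

The Flickering Multi-Armed Bandit (FMAB) model of Chakraborty et al. (2026a) makes this question precise. For edge-Markovian graphs, they give a regret bound of $O(n\log(nT)/\Delta_{\min}^2)$, plus a burn-in term, where $\Delta_{\min}$ is the smallest reward gap. They assume that the mean degree $d$ is at least a large multiple of $\log(nT)$ and that $\beta=O(1/n)$. Their lower bound concerns identification time and involves neither $\alpha$ nor $\beta$. It therefore leaves open how far these assumptions can be relaxed, and at what cost.

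**Contributions.** We determine the minimax regret up to constants for all $\alpha,\beta$ with $d\le1-\eta$ (Theorem 1). We also find the exact leading constant when $d\to0$ and movement dominates the regret (Theorem 2). Reaching a single arm already costs order $1/\alpha$. The risk of being stranded multiplies this cost by $\Lambda$, which produces a stickiness threshold at
$$\beta\asymp\frac1{n\log(\alpha T)}.$$
The main tool shows that, on a subcritical graph, no steering strategy reaches a target more than a factor $1+O(d)$ faster than waiting for the direct edge (Lemma 6). For contrast, we show that at logarithmic degree the stickiness condition can be dropped (Proposition 3).

**Related work.** The closest work is Chakraborty et al. (2026a) and its sequel (2026b). The sequel analyzes explore-then-commit rules on graph sequences with a common stationary law and recurring spectral gaps, which excludes subcritical graphs. Zhang et al. (2022) study bandits on a fixed, known graph. For edge-Markovian graphs without rewards, Clementi et al. (2010) study flooding, while Cai et al. (2020) and Olesker-Taylor and Sousi (2018) study prescribed random walks. Basu et al. (2010) study adaptive routing in dynamic random graphs. None of these papers gives a regret lower bound in terms of the edge dynamics.

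Several of our ingredients are borrowed: change of measure (Lai and Robbins, 1985), elimination (Even-Dar et al., 2006), testing against a champion as in streaming bandits (Assadi and Wang, 2020), the underestimation argument for MOSS (Audibert and Bubeck, 2009), and the maximum-degree walk (Avin et al., 2008).

## 2. Models and Problem Formulation

There are $n\ge2$ arms, forming a set $A$. Arm $a$ gives i.i.d. rewards in $[0,1]$ with mean $\mu(a)$. Let $a^*$ be a best arm, $\mu^*=\mu(a^*)$, and $\Delta(a)=\mu^*-\mu(a)$.

The learner starts at a fixed arm $a_0$. In round $t$ it pulls an arm $a_t\in L_t(a_{t-1})$, where $L_t(a)$ consists of $a$ and its neighbors in $G_t$. Its regret is $R(T)=\sum_{t\le T}\Delta(a_t)$.

**Edge-Markovian Graph Process.** In each round, every absent edge appears with probability $\alpha\in(0,1)$ and every present edge disappears with probability $\beta\in(0,1)$, independently. Put
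$$p=\frac{\alpha}{\alpha+\beta},\qquad d=np.$$
The process is reversible with stationary law $G(n,p)$. Unless stated otherwise, $G_0$ has this law.

**Minimax regret.** Let $R^*$ be the infimum over policies of the supremum over reward laws of $\mathbb E R(T)$. Policies know $n,T,\alpha,\beta$. A *local* policy sees only $L_t(a_{t-1})$ in round $t$, and a *global* policy sees all of $G_t$. Our upper bounds use local policies and our lower bounds cover global ones, so the results hold under either convention.

Throughout, $\eta\in(0,1)$ is fixed, constants may depend on $\eta$, and **we assume $T\ge n^{1+\eta}$**. Logarithms are natural. Define
$$\ell=\log(2+\alpha T),\quad M=\min\{n,\alpha T,n\beta\ell\},\quad \Lambda=\log(2+M),\quad \varepsilon=\sqrt{n/T}.$$
Since $\varepsilon\le T^{-\eta/4}$, we have $n(\log T)^k=O(n/\varepsilon)=O(\sqrt{nT})$ for every fixed $k$.

## 3. A Phase-Based Learning Algorithm

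The algorithm for $d\le1$ does not use $\beta$. Its parameters are
$$\varepsilon_0=(\log T)^{-2},\quad m=\Big\lceil\frac{2\log T}{\varepsilon_0^{2}}\Big\rceil,\quad \alpha'=\alpha(1-\alpha)^{n-2},\quad Q=1+\Big\lceil\frac{\ell}{\alpha'}\Big\rceil.$$

**Phase I (Scouting).** The learner keeps a *base*, a *champion*, and a record $z$, initially $-\infty$. It begins by probing $a_0$.

To *probe* an arm $b$, it pulls $b$ repeatedly. Let $\hat\mu_b(s)$ be the mean of the first $s$ rewards of the probe. The probe is aborted at the first $s<m$ with
$$\hat\mu_b(s)+(\ell/s)^{1/4}<z-\varepsilon_0.$$
Otherwise it is complete after $m$ pulls.

- If the probe is complete and $\hat\mu_b(m)>z$, then $b$ becomes both champion and base, and $z$ becomes $\hat\mu_b(m)$.
- Otherwise the learner returns to its base in the next round. If the base is unavailable, the learner is *stranded*: it stays at $b$, which becomes the base.

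An arm is *wanted* if it is unprobed, or if it is the champion but not the base. At its base, the learner moves to a wanted arm whenever one is available. An unprobed arm is then probed, and a champion becomes the base. If no wanted arm is available, the learner stays, and the round is *quiet*.

The phase ends when all arms have been probed or after $Q$ quiet rounds. Let $A_1$ be the set of completely probed arms with $\hat\mu_b(m)\ge z-2\varepsilon_0$.

**Phase II (Screening).** A *tour* of a set of arms repeatedly waits until an unserved member is available, moves there, and serves it. The learner makes one tour of $A_1$, serving each arm with $m_1=\lceil1/(\varepsilon\varepsilon_0)\rceil$ fresh pulls. Put $\varepsilon_1=\sqrt{2\log T/m_1}$. Let $z_1$ be the largest of the new empirical means, and let $A_2$ contain the arms whose new mean is at least $z_1-2\varepsilon_1$.

**Phase III (Descending Thresholds).** Let $\phi(a)$ and $S(a)$ be the number and total reward of the service pulls of $a$ in this phase. Put $U(a)=(S(a)+1/\varepsilon)/\phi(a)$, with $U(a)=\infty$ if $\phi(a)=0$. For $j=0,1,\dots$, set $\theta_j=z_1+\varepsilon_1-j\varepsilon$. Tour the arms of $A_2$ with $U(a)>\theta_j$, serving each until $U(a)\le\theta_j$.

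## 4. Performance Guarantees

### 4.1 Regret for FMAB with Subcritical Edge-Markovian Graphs

**Theorem 1 (Minimax Regret).** *If $d\le1-\eta$, then*
$$R^*=\Theta\big(\min\{T,\ \sqrt{nT}+\Lambda/\alpha\}\big).$$
*From every initial graph, the algorithm of Section 3 satisfies*
$$\mathbb ER(T)\le\frac{\Lambda+O(1)}{\alpha}+O(\sqrt{nT}).\tag{1}$$

**Theorem 2 (Sharp Lower Bound).** *There is $C=C(\eta)$ such that, along any sequence of parameters with $d\le1-\eta$, $M\to\infty$ and $\sqrt{nT}\le\Lambda/\alpha$,*
$$R^*\ge\frac{1-o(1)}{1+Cd}\cdot\frac\Lambda\alpha.$$
*If also $d\to0$ and $\sqrt{nT}=o(\Lambda/\alpha)$, then*
$$R^*=\frac{1+o(1)}{\alpha}\,\log\min\{n,\ \alpha T,\ n\beta\log(\alpha T)\}.$$

*Proof (Sketch; full proofs are in Appendices A and C).* Suppose the starting arm, called home, is good and all others are poor. To exclude a hidden better arm, the learner must pull all but roughly a $1/(\alpha T)$ fraction of the arms order $\ell$ times each. Each such test strands it with probability of order $\min\{1,\beta\ell\}$.

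With $k$ arms untested, tests arrive at rate about $k\alpha$, while a way home arrives at rate about $\alpha$. The learner is therefore mostly stranded until $k$ falls to about $\max\{1,\,n/(\alpha T),\,1/(\beta\ell)\}=n/M$. Since $\log k$ falls at rate about $\alpha$, this takes $\alpha^{-1}\log M$ rounds. The full proof must also exclude shortcuts through other arms and redundant paths home. ∎

**Remark (The Stickiness Threshold).** Suppose $d\le1-\eta$, $\sqrt{nT}\le1/\alpha$, and $n,\alpha T\to\infty$. By Theorem 1, $R^*=O(1/\alpha)$ if and only if $\beta=O(1/(n\log(\alpha T)))$.

**Remark (Density Cannot Be Dropped).** The instances behind the $\Lambda/\alpha$ term have constant gaps. If $d\le1-\eta$ and $\beta=O(1/n)$, then $1/\alpha=\Omega(n^2)$. So no algorithm extends the bound $O(n\log(nT)/\Delta_{\min}^2)$ to subcritical graphs, even from a stationary start.

### 4.2 Regret for FMAB with Dense Edge-Markovian Graphs

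**Proposition 3 (Stickiness Is Unnecessary).** *There is an absolute constant $C_0$ such that $R^*=\Theta(\sqrt{nT})$ for all $\alpha,\beta$ with $d\ge C_0\log T$.*

*Proof (Sketch; see Appendix B).* Tours can use a walk with a symmetric kernel. Its stationary law is always uniform, so it does not drift. ∎

## 5. Numerical Example

Take $\alpha=n^{-3}$, $T=n^4$ and $\beta=n^{-b}$, so that only the edge lifetime $n^b$ varies. The following values are consequences of Section 4.

| Lifetime exponent | Minimax regret |
|---|---|
| $0<b<1$ | $(1-b+o(1))\,n^3\log n$ |
| $b=1$ | $(1+o(1))\,n^3\log\log n$ |
| $1<b<2$ | $\Theta(n^3)$ |
| $b>2$ | $\Theta(n^{5/2})$ |

## 6. Conclusion

Edge persistence does not affect the order of the minimax regret at logarithmic degree. Below mean degree one, it determines how long exploration keeps the learner away from a good arm. Our results leave open the range $1-\eta<d<C_0\log T$, horizons below $n^{1+\eta}$, and the exact constant for fixed $d\in(0,1)$.

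## Appendix A. Regret Analysis: Subcritical Graphs

We prove (1). Let the rewards of probes, of Phase II service, and of Phase III service be read from three independent tables. To bound the cost of Phases I and II we let them finish even after round $T$, which only increases regret.

Since $d\le1$, we have $\alpha\le1/(n-1)$. On that range, $(1-\alpha)^{-(n-2)}$ is convex, equals $1$ at zero, and is at most $e$. Hence
$$1/\alpha'\le1/\alpha+2n.\tag{2}$$

In a quiet round, every edge from the base to a wanted arm is absent. If the phase continues, a given wanted arm is the only one available in the next round with probability at least $\alpha'$. This gives:

**(F)** After a quiet round that does not end the phase, each wanted arm is chosen next with conditional probability at least $\alpha'$.

### A.1 The Good Event

Let $\mathcal E$ be the event that all of the following hold.

1. Every arm satisfies $|\hat\mu_b(m)-\mu(b)|\le\varepsilon_0$.
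2. Every arm's Phase II table mean is within $\varepsilon_1$ of its true mean.
3. For all $s\ge1$, $\hat\mu_{a^*}(s)+(\ell/s)^{1/4}\ge\mu^*$.
4. The arm $a^*$ is probed.

By Hoeffding's inequality, items 1 and 2 each fail with probability at most $2nT^{-4}$. Item 3 can fail only for $s\ge\ell$, so its failure probability is at most $\sum_{s\ge\ell}e^{-2\sqrt{\ell s}}=O(e^{-\ell})$. By (F), item 4 fails with probability at most $(1-\alpha')^{Q-1}\le e^{-\ell}$. Thus $T\,\mathbb P(\mathcal E^c)=O(1/\alpha)$.

On $\mathcal E$ we always have $z\le\mu^*+\varepsilon_0$, so the probe of $a^*$ is complete. From then on, $z\ge\mu^*-\varepsilon_0$ and the champion has gap at most $2\varepsilon_0$. It also follows that $a^*\in A_2$, that gaps in $A_1$ and $A_2$ are at most $4\varepsilon_0$ and $4\varepsilon_1$ respectively, and that $\mu^*\le\theta_0\le\mu^*+2\varepsilon_1$.

### A.2 Analysis of the Scouting Phase

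At most $n(m+2)=O(\sqrt{nT})$ rounds of this phase are not quiet. Indeed, each arm accounts for at most $m$ probe rounds, one return round, and one later move to the champion.

**Lemma 4 (Quiet Rounds).** *The regret of the quiet rounds, multiplied by $\mathbf 1_{\mathcal E}$, has expectation at most $(\Lambda+O(1))/\alpha'$.*

*Proof.* There are at most $Q\le(\ell+2)/\alpha'$ quiet rounds. By (F), the $j$-th occurs with probability at most $n(1-\alpha')^{j-1}$, so their expected number is also at most $(\log n+O(1))/\alpha'$. It remains to prove the bound with $\log(2+n\beta\ell)$ in place of $\Lambda$.

Let $N(g)$ count the quiet rounds whose base has gap greater than $g$. The quiet regret equals $\int_0^1N(g)\,dg$. Values $g<8\varepsilon_0$ contribute at most $8\varepsilon_0Q=O(1/\alpha')$. Fix $g\in[8\varepsilon_0,1]$.

**Step 1. The risk of one probe.** Call a probe *informed* if $z\ge\mu^*-\varepsilon_0$ when it starts. Consider an informed probe of an arm $b$ with $\Delta(b)>g$. If it lasts more than $s\ge256\ell/g^4$ pulls, then $\hat\mu_b(s)\ge\mu(b)+g/2$. This has probability at most $e^{-sg^2/2}$, so the expected length is $O(\ell/g^4)$.

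The edge to the base is present when the probe starts, and its later evolution is independent of the length. The conditional probability of stranding is therefore $O(\beta\ell/g^4)$.

**Step 2. Late strandings.** Put $k=1+\lceil\log(2+n\beta\ell/g^4)/\alpha'\rceil$. By (F), the expected number of arms probed after the $k$-th quiet round is at most $n(1-\alpha')^{k-1}\le g^4/(\beta\ell)$. Among these probes, the informed ones at gaps above $g$ cause $O(1)$ strandings in expectation.

**Step 3. Summing.** Let $\tau$ be the later of the $k$-th quiet round and the end of the probe of $a^*$, including any return round. By (F), the expected number of quiet rounds up to $\tau$ is at most $k+1/\alpha'$.

On $\mathcal E$, a base with gap above $g$ after $\tau$ is not the champion. It is either the base held at $\tau$ or the result of a stranding counted in Step 2. By (F), a base other than the champion is kept for at most $1/\alpha'$ further quiet rounds in conditional expectation. Hence
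$$\mathbb E[N(g)\mathbf 1_{\mathcal E}]\le\frac{\log(2+n\beta\ell)+4\log(1/g)+O(1)}{\alpha'}.$$
Integrating over $g$ proves the lemma. ∎

### A.3 Analysis of the Remaining Phases

With $j$ arms unserved, a tour waits at most $1/(1-(1-\alpha)^j)\le1+1/(j\alpha)$ rounds in expectation, from any history. A whole tour therefore waits at most $W=n+(1+\log n)/\alpha$ rounds in expectation.

The first wait in each phase costs at most $1+1/\alpha$. Later waits take place in $A_1$ during Phase II and in $A_2$ during Phase III. On $\mathcal E$, the rest of Phase II costs at most
$$4\varepsilon_0(nm_1+W)=O(\sqrt{nT}+1/\alpha).$$

For Phase III, condition on the earlier history and tables, and assume $\mathcal E$. Let $S_s$ be the sum of the first $s$ entries for $a^*$ in the third table, and put
$$Z=\Big(\mu^*-\inf_{s\ge1}\frac{S_s+1/\varepsilon}{s}\Big)^+.$$
For $y>0$, Hoeffding's lemma shows that $\exp(8y(s\mu^*-S_s)-8y^2s)$ is a supermartingale. The maximal inequality gives $\mathbb P(Z>y)\le e^{-8y/\varepsilon}$, so $\mathbb EZ\le\varepsilon/8$.

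Tour $j$ can finish only if $\theta_j\ge\mu^*-Z$. Thus every threshold used is at least $\mu^*-Z-\varepsilon$, and at most $2\varepsilon_1/\varepsilon+3$ tours begin in expectation. The later waits cost at most
$$4\varepsilon_1W(2\varepsilon_1/\varepsilon+3)=O\big((\varepsilon_0\log T+\varepsilon_1)W\big)=O(n+1/\alpha).$$

Just before its last service pull, each served arm had $U(a)>\mu^*-Z-\varepsilon$. Consequently, at time $T$,
$$\mu^*\phi(a)-S(a)\le(Z+\varepsilon)\phi(a)+1/\varepsilon+1.$$
Sum over arms and apply Wald's identity. The expected regret of the service pulls is at most $\frac98\varepsilon T+n/\varepsilon+n=O(\sqrt{nT})$. Together with Lemma 4 and (2), this proves (1). ∎

## Appendix B. Regret Analysis: Dense Graphs

Assume $d\ge C_0\log T$. By Chernoff and union bounds, with probability at least $1-1/T$, every $G_t$ with $t\le T$ has two properties:

- all degrees are at most $2d$;
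- every set $B$ with $|B|\le n/2$ has at least $d|B|/4$ boundary edges.

Condition on such a graph sequence. Consider the walk that moves to each neighbor with probability $1/(4d)$ and otherwise stays. (Let it stay if its degree exceeds $2d$.) Each kernel is symmetric, has holding probabilities at least $1/2$, and has conductance $\Phi\ge1/16$.

By Cheeger's inequality, such a kernel contracts the Euclidean distance to the uniform law by a factor of at most $1-\Phi^2/2$ (Levin and Peres, 2017). After $O(\log n)$ steps from any arm and round, each arm therefore has probability at least $1/(2n)$. A tour that walks instead of waiting spends $O(\sum_{j\le n}(n/j)\log n)=O(n\log^2n)$ rounds traveling, in expectation.

Run Phases II and III with these tours, with $A_1=A$ and $\varepsilon_0=1$. The Phase II estimates fail with probability at most $2nT^{-4}$. As in Appendix A.3, service costs $O(\sqrt{nT})$ and the expected number of tours is $O(\sqrt{\log T/\varepsilon})$. Travel thus costs $O(n\log^2n\sqrt{\log T/\varepsilon})=O(n/\varepsilon)$.

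For the lower bound, classical Bernoulli bandits have minimax regret $\Omega(\sqrt{nT})$ when $T\ge n\ge2$ (Auer et al., 2002). A classical learner can simulate the graphs, so for all $\alpha,\beta$,
$$R^*=\Omega(\sqrt{nT}).\tag{3}$$
This proves Proposition 3. ∎

## Appendix C. Intrinsic Hardness of Exploration Under Local Moves

In C.1–C.3 we work along a sequence with $n\to\infty$, $d\le1-\eta$ and $\sqrt{nT}\le\Lambda/\alpha$. Put $\rho=n\alpha$ and $K=\lceil\log^2n\rceil$. For large $n$,
$$\rho\le\Lambda n^{-\eta/2},\qquad \rho/\beta=d/(1-p)\le\min\{1,2d\}.\tag{4}$$
We write $\xi$ for any term of size $O(K^{O(1)}n^{-\eta/2})$.

Let $\mathcal C_t(v)$ be the component of $v$ in $G_t$. Call a graph *fragmented* if all its components have at most $K$ vertices. Let $\zeta$ be the first $t\ge0$ for which $G_t$ is not fragmented.

### C.1 Typicality of the Edge Process

For a graph, put $\chi_j=n^{-1}\sum_y|\mathcal C(y)|^j$. Parts (i)–(iii) below are standard; see Janson and Luczak (2008) for finer results on $\chi_1$.

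**Lemma 5.** *Under the stationary law:*

1. *(i) $\mathbb E|\mathcal C(v)|^j\le1+O(d)$ for every fixed $j$.*
2. *(ii) $\mathbb P(\chi_1>2/\eta)=O(1/n)$.*
3. *(iii) The expected number of cycles is $O(1)$.*
4. *(iv) If $\beta H=O(n^2/d^2)$, then $\mathbb P(\zeta\le H)=O(n^{-2})$.*

*Proof.* Exploring the component and applying Chernoff's bound gives
$$\mathbb P(|\mathcal C(v)|>k)\le\mathbb P(\mathrm{Bin}(nk,p)\ge k)\le(de^{1-d})^k.$$
Since $de^{1-d}\le(1-\eta)e^\eta<1$, part (i) follows.

Counting paths gives $\mathbb E\chi_1\le1/(1-d)\le1/\eta$. The variable $n\chi_1$ counts ordered connected pairs. Two such pairs either lie in one component or have edge-disjoint connecting paths. Two increasing events occur disjointly with probability at most the product of their probabilities (van den Berg and Kesten, 1985). Hence $\operatorname{Var}(n\chi_1)\le n\,\mathbb E|\mathcal C(v)|^3$, and Chebyshev's inequality gives (ii).

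The expected number of cycles is at most $\sum_{j\ge3}d^j$, which gives (iii).

Finally, reversibility and $\alpha\le\beta$ give $\mathbb P(G_{t-1}\ne G_t\mid G_t)\le n^2\beta$. Therefore $\mathbb P(\zeta\le H)\le(1+n^2\beta H)\,n(de^{1-d})^K$. Two of the $K$ factors cancel $d^{-2}$, and the rest decay faster than any power of $n$. ∎

### C.2 No Shortcuts

**Lemma 6.** *There is $C=C(\eta)$ such that the following holds with $\kappa=1+Cd$. Fix $u\in(0,1]$ and put $h=\lfloor u/\alpha\rfloor$. Uniformly over fragmented initial graphs, arms $v\notin\mathcal C_0(a_0)$, and global policies,*
$$\mathbb P(a_t=v\text{ for some }t\le h\text{ with }t<\zeta)\le\kappa u+o(1).$$

*Proof.* Write $X_t=\mathcal C_t(a_t)$ and $s_t=|X_t|$. Whatever move the learner makes, $X_{t+1}=\mathcal C_{t+1}(a_t)$. The difficulty is that the learner can position itself to stay in the larger piece when its component splits.

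Put $t_0=\lceil4\log n/\rho\rceil$. By (4), $|1-\alpha-\beta|\le1-\rho$. Coupling edge by edge, the law of $G_t$ is within $n^{-2}$ of $G(n,p)$ in total variation for $t\ge t_0$. Define
$$\langle Y\rangle=\frac1h\sum_{t_0\le t<h}\mathbb E[Y_t\mathbf 1\{t<\zeta\}].$$
Lemma 5 gives $\langle|\mathcal C(v)|^2\rangle\le1+O(d)+\xi$ and $\langle\chi_j^2\rangle\le\langle\chi_{2j}\rangle=O(1)$.

**Step 1. Reduction to a second moment.** Suppose $t<\zeta$ and $v\notin X_t$. For $v$ to lie in $X_{t+1}$, new edges must join a chain of distinct components of $G_t$ from $X_t$ to $\mathcal C_t(v)$. Summing over the choice of an intermediate component $B$ contributes a factor $\alpha\sum_B|B|^2\le\rho K$. The conditional probability is therefore at most $\alpha s_t|\mathcal C_t(v)|/(1-\rho K)$.

Rounds before $t_0$ contribute $O(\alpha t_0K^2)=\xi$. By Cauchy–Schwarz, it suffices to prove
$$\langle s^2\rangle\le1+O(d)+\xi.\tag{5}$$

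**Step 2. A balance inequality.** Let $f\ge0$ be a function of connected graphs that cannot increase on passing to a connected subgraph. Assume $f\le K^{O(1)}$ on graphs with at most $2K$ vertices.

Let $X'$ be the component of $a_t$ after only the next round's deletions. For an absent edge $xy$ with $x\in X_t$, let $X^{xy}$ be $X_t\cup\mathcal C_t(y)$ with that edge added. With $\mathcal F_t$ the history through round $t$, put
$$D_t=f(X_t)-\mathbb E[f(X')\mid\mathcal F_t],\qquad I_t=\frac1n\sum_{xy}\big(f(X^{xy})-f(X_t)\big).$$
For $t<\zeta$ there are three cases.

- No new edge touches $X_t$. This has probability at least $1-\rho K\ge1/2$, is independent of the deletions, and gives $X_{t+1}=X'$.
- Some $xy$ is the only new edge touching $X_t\cup\mathcal C_t(y)$. For each $xy$ this has probability at most $\alpha$, and it gives $X_{t+1}\subseteq X^{xy}$.
- Neither holds. This has probability at most $2(\rho K)^2$.

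So $f(X_t)\mathbf 1\{t<\zeta\}$ has conditional drift at most $-D_t/2+\rho I_t+\rho\xi$ before $\zeta$. Summing over $t_0\le t<h$ and using $\rho h\sim un$ gives
$$\langle D\rangle\le2\rho(\langle I\rangle+\xi).\tag{6}$$

**Step 3. Cycles.** Let $f$ be the cycle rank, that is, edges minus vertices plus one. If $X_t$ has a cycle, deleting a fixed edge of that cycle lowers $f$, so $D_t\ge\beta$.

Let $r_t$ be the sum of the cycle ranks of all components. Then $I_t\le K^2(1+r_t)/n$. Moreover, $r_t$ is at most the number of cycles, and at most $nK$ before $\zeta$. Lemma 5(iii), (4) and (6) give
$$\langle\mathbf 1\{X\text{ is not a tree}\}\rangle\le\xi.\tag{7}$$

**Step 4. Degrees.** Put $k=\lceil64/\eta\rceil$ and let $f=\psi$, where $\psi(X)=\sum_{y\in X}\deg(y)^{2k}$. If $\deg'$ denotes degree after deletions, then $\deg'(y)^{2k}\le\deg'(y)\deg(y)^{2k-1}$. Hence $D_t\ge\beta\psi(X_t)$.

For integers $j\ge0$, we have $(j+1)^{2k}-j^{2k}\le j^{2k}/4+O(1)$. Thus
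$$\psi(X^{xy})-\psi(X_t)\le\tfrac14\deg(x)^{2k}+O(|\mathcal C_t(y)|^{2k+1}),$$
and $I_t\le\psi(X_t)/4+O(s_t\chi_{2k+1})$. By (6), $\rho\le\beta$ and Cauchy–Schwarz,
$$\langle\psi\rangle\le O(\langle s^2\rangle^{1/2})+\xi.\tag{8}$$

**Step 5. Size.** Let $f(X)=|X|^2$. Then $I_t\le2s_t^2\chi_1+s_t\chi_2$, and Lemma 5(ii) gives
$$\langle I\rangle\le(4/\eta)\langle s^2\rangle+O(\langle s^2\rangle^{1/2})+\xi.\tag{9}$$
Also $D_t\ge s_t\,\mathbb E[s_t-|X'|\mid\mathcal F_t]$.

Suppose $X_t$ is a tree. Each vertex at distance at least $k$ from $a_t$ is cut off with probability at least $1-(1-\rho)^k\ge k\rho/2$. The number $w$ of other vertices is at most $k\max_{y\in X_t}\max\{1,\deg(y)\}^k$, so $w^2\le k^2(1+\psi(X_t))$. Since $s(s-w)\ge(s^2-w^2)/2$,
$$D_t\ge\frac{k\rho}{4}\big(s_t^2-k^2(1+\psi(X_t))\big).$$
Combining this with (6)–(9) yields
$$\frac k4\langle s^2\rangle\le\frac8\eta\langle s^2\rangle+O\big(1+\langle s^2\rangle^{1/2}\big).$$
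As $k/4\ge16/\eta$, both $\langle s^2\rangle$ and $\langle I\rangle$ are $O(1)$.

Finally, on a tree every vertex other than $a_t$ is cut off with probability at least $\beta$. So $D_t\ge\beta s_t(s_t-1)\ge\beta(s_t^2-1)/2$. Now (6) and (7) give $\langle s^2\rangle\le1+O(\rho/\beta)+\xi$, which is (5) by (4). ∎

### C.3 Proof of Theorem 2

Note that $M\to\infty$ forces $n\to\infty$. Fix $\gamma\in(0,1/4)$ and $u>0$ so small that $2\kappa\sqrt u\le1/2$ along the whole sequence. Constants in this subsection may depend on $\gamma$ and $u$.

Call $o=a_0$ *home*. In the Bernoulli instance $\nu_0$, home has mean $1-2\gamma$ and every other arm has mean $\gamma$. For $b\ne o$, the instance $\nu_b$ raises the mean of $b$ to $1-\gamma$. We may assume that the policy has expected regret at most $2\Lambda/\alpha$ on all these instances, since otherwise there is nothing to prove.

**Step 1. A working horizon.** Put $\Gamma=\max\{M,(\alpha T)^{1/4}\}$ and $H=\lfloor\Gamma/\alpha\rfloor\le T$.

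From $\sqrt{nT}\le\Lambda/\alpha$ and $n\alpha\ge d\beta$ we get $d\beta\,\alpha T\le\Lambda^2$. Also $\beta\ge M/(n\ell)$. Furthermore $\Gamma\ell/(\alpha T)=O(\Lambda)$: this is clear if $\Gamma=(\alpha T)^{1/4}$, and otherwise $\ell=O(\Lambda)$. Hence
$$d\Gamma=O(\Lambda^3n/M),\qquad \beta H\le n\Gamma/d=O(n^2/d^2).\tag{10}$$
By Lemma 5(iv), $\mathbb P(\zeta\le H)=O(n^{-2})$.

**Step 2. Most arms need many pulls.** Let $N_b$ count the pulls of $b$ in the first $H$ rounds, and put $q=\lceil\gamma\log\Gamma/\log(1/\gamma)\rceil=\Theta(\ell)$.

Under $\nu_b$, each round away from $b$ costs at least $\gamma$. Thus
$$\mathbb P_b(N_b<q)\le\frac{2\Lambda/\alpha}{\gamma(H-q)}=O(\Lambda/\Gamma).$$
On this event, the likelihood ratio of $\nu_0$ to $\nu_b$ over the first $H$ rounds is at most $\gamma^{-(q-1)}\le\Gamma^\gamma$. Therefore
$$\mathbb P_0(N_b<q)=O(\Lambda M^{\gamma-1}).\tag{11}$$
All remaining probabilities are under $\nu_0$.

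**Step 3. Few arms have redundant paths home.** Call $b$ *exceptional* if, for some $t\le H$, home lies on a cycle of $G_t$ and $b\in\mathcal C_t(o)$.

This is witnessed by a cycle through $o$ together with a possibly empty path from the cycle to $b$. There are at most $j^2n^{j-1}$ witnesses with $j$ vertices, including the choice of $b$, and each has $j$ edges. By reversibility, a given witness is present at some time up to $H$ with probability at most $p^j(1+j\beta H)$. By (10), the expected number of exceptional arms is at most
$$\frac1n\sum_{j\ge3}j^2d^j(1+j\beta H)=O(1+d^2\Gamma)=O(\Lambda^3n/M).\tag{12}$$

**Step 4. Stranded windows.** Let $\zeta'=\min\{\zeta,H+1\}$. We scan the rounds $1\le t<\zeta'$ and define disjoint *windows*. Let $\mathcal U$ be the set of arms not yet pulled in any window, and put $V=|\mathcal U|+K^2$.

A window opens at any round $t$ outside earlier windows for which $o\notin X_t$. Let $V_0$ be the value of $V$ just before it opens. The window closes as soon as one of the following occurs:

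- it has lasted $h=\lfloor u/\alpha\rfloor$ rounds;
- it has removed at least $\sqrt u\,V_0$ arms from $\mathcal U$;
- the scan ends.

Let $J$ be the number of windows. Opening times are stopping times at which the graph is fragmented, so Lemma 6 applies conditionally at each of them.

Suppose a window removes $YV_0$ arms. At most $K$ arms lie in the learner's component when it opens, so
$$\mathbb E[Y\mid\text{history at opening}]\le K/V_0+\kappa u+o(1)=\kappa u+o(1).$$
At most one arm is removed per round, so $Y\le\sqrt u+1/V_0\le2\sqrt u$. The window therefore lowers $\log V$ by $-\log(1-Y)\le Y/(1-2\sqrt u)$. Summing over windows and using Jensen's inequality,
$$\log n-\log\mathbb EV_{\rm end}\le\frac{\kappa u+o(1)}{1-2\sqrt u}\,\mathbb EJ.\tag{13}$$

By Lemma 6 and Markov's inequality, a window visits home or reaches the removal limit with conditional probability at most $\kappa u+\kappa\sqrt u+o(1)\le2\kappa\sqrt u$. Every other window, except possibly the last, consists of $h$ rounds of regret $1-3\gamma$ each. Hence
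$$\mathbb ER(T)\ge(1-3\gamma)\,h\,\big((1-2\kappa\sqrt u)\,\mathbb EJ-1\big).\tag{14}$$
In particular, $\mathbb EJ=O(\Lambda)$.

**Step 5. Few pulls occur outside windows.** Call a scanned round $t$ *risky* if it lies outside all windows, $a_t\ne o$, and home lies on no cycle of $G_t$.

In a risky round $o\in X_t$, and the first edge of a path from $o$ to $a_t$ is a bridge. With conditional probability at least $\beta(1-\rho K)\ge\beta/2$, this edge disappears and no new edge touches $X_t$. Then $o\notin X_{t+1}$, so either a window opens at $t+1$ or $t+1=\zeta'$. The expected number of risky rounds is thus at most
$$2(\mathbb EJ+1)/\beta=O(\Lambda/\beta).$$

**Step 6. Conclusion.** Suppose $\zeta>H$, and consider an arm $b\ne o$ that remains in $\mathcal U$. Either $N_b<q$, or $b$ is exceptional, or $b$ was pulled in at least $q$ risky rounds. The expected number of arms of the last kind is $O(\Lambda/(\beta\ell))=O(\Lambda n/M)$.

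Combining this with (11), (12) and $K^2\le n^\gamma\le nM^{\gamma-1}$ gives
$$\mathbb EV_{\rm end}=O(\Lambda^3nM^{\gamma-1}).$$
The left side of (13) is therefore at least $(1-\gamma-o(1))\Lambda$. Substituting the resulting bound on $\mathbb EJ$ into (14),
$$\mathbb ER(T)\ge(1-3\gamma)(1-2\kappa\sqrt u)(1-2\sqrt u)(1-\gamma-o(1))\,\frac{\Lambda}{\kappa\alpha}.$$
Since $\gamma$ and $u$ are arbitrarily small, the first claim follows. The second follows from the first and (1). ∎

### C.4 Proof of the Lower Bound in Theorem 1

Suppose that $R^*/\min\{T,\sqrt{nT}+\Lambda/\alpha\}\to0$ along some sequence of parameters. By (3), eventually $\sqrt{nT}\le\Lambda/\alpha$. Theorem 2 excludes any subsequence with $M\to\infty$, so $\Lambda=O(1)$.

For a contradiction, it suffices to show $R^*=\Omega(\min\{T,1/\alpha\})$ along a subsequence. Give one arm $v\ne a_0$ reward $1$ and all others reward $0$. We may assume that either $n\to\infty$ or $n$ is bounded.

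If $n\to\infty$, Lemma 5 and symmetry give $\mathbb P(v\in\mathcal C_0(a_0))=O(1/n)$. Since $\beta/\alpha\le n/d$, it also gives $\mathbb P(\zeta\le1/\alpha)=o(1)$. Apply Lemma 6 with a small constant $u$. With probability at least $1/2$, the learner misses $v$ for the first $\lfloor u/\alpha\rfloor$ rounds.

If $n$ is bounded and $\alpha\ge1/(4n)$, then (3) suffices. If $n$ is bounded and $\alpha<1/(4n)$, then $a_0$ is isolated in $G_0$ with probability at least $1-d\ge\eta$. It then stays isolated for $\lfloor1/(2n\alpha)\rfloor$ rounds with probability at least $1/2$.

Each case gives the required contradiction. ∎
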